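# Bifurcation from Infinity and a Weyl Law for the Non-real Eigenvalues of Three-dimensional Maxwell's Equations with Strongly Coupled Pasteur Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the eigenstructure of the three-dimensional source-free Maxwell's equations in a periodic Pasteur medium $\Omega$ after the chirality $\gamma$ has passed the critical value $\gamma_*$ at which the energy becomes indefinite. This regime has been analyzed for Yee's discretization. We treat the differential equations, assuming that the interface is smooth, the background is connected, and the medium contains no straight line. For every sufficiently small $\delta=\gamma-\gamma_*>0$, a positive proportion of the eigenvalues is non-real: their number in $|\omega|<r$ is asymptotic to $2\delta^3|\Omega|r^3/(3\pi^2)$. All of them satisfy $|\operatorname{Im}\omega|>c/\delta$, and their fields concentrate in the medium. As $\delta\downarrow0$ they tend to infinity like $\kappa_j/\delta$ and $\bar\kappa_j/\delta$, where the $\kappa_j$ are the eigenvalues of the curl operator in $\Omega$ with the Silver–Müller boundary condition. The real eigenvalues are semisimple, of positive type, and bounded away from zero. Thus conjugate pairs are born at infinity, as in the discrete problem, but in this range of $\gamma$ they never reach the real axis and create no new ground state.

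**Key words.** Maxwell's equations, Pasteur media, bifurcation, non-real eigenvalues, sign characteristic, Weyl law.

**AMS subject classifications.** Primary 35P20, 35Q61; Secondary 47A56, 47B50.

## 1. Introduction

A Pasteur medium is an isotropic reciprocal material whose electric and magnetic fields are coupled through one number, the chirality $\gamma\ge0$. Let such a medium fill a periodic open set $\Omega$ with indicator function $\chi$, and let a dielectric fill the background $\Omega_o=\mathbb R^3\setminus\overline\Omega$. With unit permeability, the constitutive relations are

$$
\mathbf D=\varepsilon\mathbf E+i\gamma\chi\mathbf H,\qquad \mathbf B=\mathbf H-i\gamma\chi\mathbf E,
$$

where $\varepsilon=\varepsilon_i>0$ in $\Omega$ and $\varepsilon=\varepsilon_o>0$ in $\Omega_o$. The band structure consists of the frequencies $\omega\neq0$ for which

$$
\operatorname{curl}\mathbf E=i\omega\mathbf B,\qquad \operatorname{curl}\mathbf H=-i\omega\mathbf D \tag{1.1}
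$$

has a nonzero Bloch solution. This means that translation by a lattice vector $\mathbf a$ multiplies the solution by $e^{2\pi i\mathbf k\cdot\mathbf a}$. We fix $\mathbf k\ne0$ in the Brillouin zone.

The energy $\int(\overline{\mathbf E}\cdot\mathbf D+\overline{\mathbf H}\cdot\mathbf B)$ is positive definite for $\gamma<\gamma_*:=\sqrt{\varepsilon_i}$. In this weakly coupled case all eigenvalues are real, and Chern et al. [5] gave a null-space free method for computing them. In the strongly coupled case $\gamma>\gamma_*$ the energy is indefinite. Huang et al. [11] computed new resonance modes concentrated in the medium just above $\gamma_*$. Liang et al. [13] then analyzed the matrix pair given by Yee's scheme and described the following scenario. Jordan blocks at infinity split into conjugate pairs of size $(\gamma-\gamma_*)^{-1/2}$. These pairs collide on the real axis near the origin, and each collision produces a real eigenvalue of negative type that becomes a new ground state.

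The analysis in [13] concerns a fixed mesh and leaves open what the equations (1.1) themselves do beyond $\gamma_*$. We answer this question under the following assumption.

**(G)** *The interface $\Gamma=\partial\Omega$ is nonempty and $C^\infty$, the background $\Omega_o$ is connected, and $\overline\Omega$ contains no straight line.*

This covers arrays of separated smooth particles of any shape without cavities. It also covers connected networks with no straight channel. Write $\delta=\gamma-\gamma_*$ and $n_o=\sqrt{\varepsilon_o}$, and let $|\Omega|,|\Omega_o|$ be the volumes in one cell. We prove that there are $\delta_0,c_0>0$ such that the following statements hold for **every** $\delta\in(0,\delta_0)$.

**(a)** Each eigenvalue with $|\operatorname{Im}\omega|\le c_0/\delta$ is real, semisimple and of positive type. The eigenvalues are bounded away from zero uniformly in $\delta$ (Theorem 3.1).

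**(b)** The field of each non-real eigenvalue has only a fraction $O(\delta)$ of its squared norm outside the medium. The field of a real eigenvalue is never concentrated in the negative-energy component (Theorem 3.1).

**(c)** As $\delta\downarrow0$, the non-real eigenvalues multiplied by $\delta$ converge, with multiplicities, to the points $\kappa_j,\bar\kappa_j$. Here the $\kappa_j$ are the eigenvalues of

$$
\operatorname{curl}F=\kappa F,\quad \operatorname{div}F=0\ \text{ in }\Omega,\qquad \nu\times F=iF_T\ \text{ on }\Gamma, \tag{1.2}
$$

with $\nu$ the outward normal and $F_T$ the tangential part. There are infinitely many $\kappa_j$, and none is real (Theorems 2.1 and 3.2).

**(d)** As $r\to\infty$, the numbers of non-real and of real eigenvalues in $|\omega|<r$ satisfy (Theorem 3.3)

$$
N_{\rm nonreal}(r)\sim\frac{2(\gamma-\gamma_*)^3|\Omega|}{3\pi^2}\,r^3, \tag{1.3}
$$

$$
N_{\rm real}(r)\sim\frac{\big[(\gamma_*+\gamma)^3+(\gamma_*-\gamma)^3\big]|\Omega|+2n_o^3|\Omega_o|}{3\pi^2}\,r^3. \tag{1.4}
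$$

So $\gamma_*$ is exactly the point where the spectrum leaves the real axis, and the proportion of non-real eigenvalues grows like $(\gamma-\gamma_*)^3$. The birth at infinity seen in [13] and the concentration seen in [11] have counterparts in (1.1), with a different scaling law. The collision and the new ground state have none in this range.

The main step is (a). Negative energy is carried by one circularly polarized component in $\Omega$, whose wave number $\delta\omega$ is much smaller than the exterior wave number $n_o\omega$. We show that this component is controlled by the exterior field, uniformly in the real part of the frequency. Since it enters the energy with the small weight $-\delta$, the total energy is positive. A signed count of the real eigenvalues then becomes an exact count, and comparison with the count of all eigenvalues gives (1.3).

The difference between signed and total counts is known from other problems. The closest precedent is the one-dimensional Dirac pencil of Elton, Levitin and Polterovich [6]. There the density of real eigenvalues is at least $|\int V|/\pi$, with equality for compactly supported potentials of bounded variation without gaps. For interior transmission eigenvalues, Lakshtanov and Vainberg [12] proved a signed Weyl law, and Petkov and Vodev [14] proved a Weyl law for all eigenvalues. Bounds on the non-real spectrum for indefinite weights are given in [3] for operators that are semibounded, which the curl operator is not. The boundary condition in (1.2) is the Silver–Müller condition [2] written for a circularly polarized field. Our resolvent bound for it is a periodic version of the stabilization results of Bardos, Lebeau and Rauch [1] and Phung [16]. We are not aware of earlier results like (a)–(d) for (1.1).

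**Notation.** All functions satisfy the Bloch condition, and sets and integrals are taken on the torus $\mathbb T$ given by one cell. We write $\|\cdot\|_D$ for the $L^2(D)$ norm and omit $D$ when it is clear. The relation $\lesssim$ hides a constant independent of $\delta$, the spectral parameters and the fields. We fix $p\in(2,3)$ and let $\mathfrak S_p$ be the Schatten class. For compact self-adjoint $H$, $\mathsf n_\pm(t;H)$ is the number of eigenvalues of $\pm H$ larger than $t$. Eigenvalues are counted with algebraic multiplicity.

## 2. Preliminaries

### 2.1. Equivalent eigenvalue problem

We use Bohren's variables [4], $F_\pm=\gamma_*\mathbf E\pm i\mathbf H$, on the whole torus. For $U=(F_+,F_-)$ in $\mathcal H=L^2(\mathbb T)^3\oplus L^2(\mathbb T)^3$, the system (1.1) becomes

$$
AU=\omega BU,\qquad A=J\operatorname{curl},\qquad J=\operatorname{diag}(1,-1), \tag{2.1}
$$

where

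$$
B=\begin{bmatrix}\gamma+\gamma_*&0\\0&-\delta\end{bmatrix}\text{ in }\Omega,\qquad
B=B_o=\begin{bmatrix}a&b\\b&a\end{bmatrix}\text{ in }\Omega_o,
$$

with $a=(\varepsilon_o+\varepsilon_i)/(2\gamma_*)$ and $b=(\varepsilon_o-\varepsilon_i)/(2\gamma_*)$. The operator $A$ is self-adjoint on $H(\operatorname{curl};\mathbb T)^2$. The matrix $B_o$ is positive definite, with smallest eigenvalue $b_0$, and $JB_o$ has the eigenvalues $\pm n_o$. The form $\langle BU,U\rangle$ is $2\gamma_*$ times the energy.

For $\delta\ne0$, "eigenvalue" means a nonzero eigenvalue of $B^{-1}A$. It is of *positive type* if $\langle BU,U\rangle>0$ for all its eigenvectors. Such an eigenvalue is real, since

$$
\operatorname{Im}\omega\,\langle BU,U\rangle=0. \tag{2.2}
$$

It is also semisimple, since $(A-\omega B)V=BU$ would give $\langle BU,U\rangle=0$.

We write $\iota f=(0,\chi f)$ for $f\in L^2(\Omega)^3$. For $\delta>0$, the range of $\iota$ is the negative subspace of $B$.

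### 2.2. Null-space free reduction

Since $\mathbf k\ne0$, the space $\mathcal G=\ker A$ consists of pairs of gradients. Let $P$ be the orthogonal projection onto it. Let $K$ be the Fourier multiplier with symbol $m(\xi)=|\xi|^{-2}\,i\xi\times$. Then $A^+=JK$ is compact and $AA^+=I-P$.

A Bloch function with zero gradient in the connected set $\Omega_o$ vanishes there. Hence

$$
\|q\|_{H^1(\Omega_o)}\lesssim\|\nabla q\|_{\Omega_o}. \tag{2.3}
$$

The next lemma is a continuous version of the reduction in [5].

**Lemma 2.1.** *There are $\delta_1\in(0,\gamma_*)$ and compact self-adjoint operators $X$, analytic in $\delta\in[-\delta_1,\delta_1]$, with the following property. For $\delta\neq0$, the eigenvalues of (2.1) are the reciprocals of the nonzero eigenvalues of $T=XB$, with the same eigenvectors and multiplicities. In particular, they are discrete, symmetric under conjugation, and satisfy $|\omega|\gtrsim1$.*

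*Proof.* Split $\mathcal G=\mathcal G_0\oplus\mathcal G_1$, where $\mathcal G_0=\iota\nabla H_0^1(\Omega)$, and let $P_0,P_1$ be the corresponding projections. On $\mathcal G_0$ we have $B=-\delta$.

If $(\nabla q_+,\nabla q_-)\in\mathcal G_1$, then $q_-$ is harmonic in $\Omega$. The trace theorem and (2.3) give $\|\nabla q_-\|_\Omega\lesssim\|\nabla q_-\|_{\Omega_o}$. So $P_1BP_1$ is uniformly positive definite on $\mathcal G_1$ for small $|\delta|$. Define

$$
\Theta=I-P_0-P_1(P_1BP_1)^{-1}P_1B,\qquad X=\Theta A^+\Theta^*.
$$

Both operators are analytic through $\delta=0$.

For $\delta\ne0$ we have $\Theta=I-P(PBP)^{-1}PB$. This is the projection along $\mathcal G$ onto $\mathcal R=\ker(PB)$, and it satisfies $\Theta^*B=B\Theta$ and $A\Theta=A$. Both $B^{-1}A$ and $T=\Theta A^+B\Theta$ vanish on $\mathcal G$ and map into $\mathcal R$. On $\mathcal R$ they are inverse to each other. Finally, $T^*=BTB^{-1}$, and $\|T\|$ is bounded uniformly in $\delta$. ∎

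### 2.3. Eigenvalue asymptotics for compact operators

By Ky Fan's inequality, a self-adjoint perturbation in $\mathfrak S_p$ preserves a relation $\mathsf n_\pm(t;H)\sim ct^{-3}$ as $t\downarrow0$. We need two further facts of standard type.

**Lemma 2.2.** *If $D\subset\mathbb T$ is a Lipschitz open set, then $[\chi_D,K]\in\mathfrak S_p$ and*

$$
\mathsf n_\pm(t;\chi_DK\chi_D)\sim |D|/(6\pi^2t^3).
$$

*Proof.* Let $\chi^\epsilon$ be the mollification of $\chi_D$ at scale $\epsilon$. Since $K$ maps $L^2$ to $L^6$,

$$
\|[\chi_D-\chi^\epsilon,K]\|\lesssim\|\chi_D-\chi^\epsilon\|_{L^3}\lesssim\epsilon^{1/3}.
$$

Summing over the Bloch frequencies $\xi$ gives $\sum_\xi|m(\xi+\xi')-m(\xi)|^2\lesssim|\xi'|$ for every dual lattice vector $\xi'$. Hence, for each $\eta>0$,

$$
\|[\chi^\epsilon,K]\|_{\mathfrak S_2}\lesssim\|\chi^\epsilon\|_{H^{1/2}}\lesssim_\eta\epsilon^{-\eta}.
$$

Taking $\epsilon=n^{-2}$ shows that the $n$th singular value of $[\chi_D,K]$ is $O(n^{2\eta-1/2})$. This proves the first claim.

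For $D=\mathbb T$ the second claim is a lattice point count, since $m(\xi)$ has the eigenvalues $0,\pm|\xi|^{-1}$. Divide the cell into $N^3$ congruent parallelepipeds $D_j$. Modulo $\mathfrak S_p$, the operator $K$ is the direct sum of the unitarily equivalent operators $\chi_{D_j}K\chi_{D_j}$. The formula therefore holds for each $D_j$ and for their unions. By min–max, the counting functions increase with $D$. Approximation from inside and outside finishes the proof. ∎

**Lemma 2.3.** *Let $H$ be compact and self-adjoint with $\mathsf n_\pm(t;H)\sim ct^{-3}$, and let $V\in\mathfrak S_p$. The nonzero eigenvalues $\lambda_j$ of $H+V$ satisfy $\sum|\operatorname{Im}\lambda_j|^p<\infty$ and*

$$
\#\{j:|\lambda_j|>t,\ \pm\operatorname{Re}\lambda_j>0\}\sim ct^{-3},\qquad \#\{j:|\lambda_j|>t\}\sim2ct^{-3}.
$$

*Proof.* Let $\mathcal E$ be the closed span of the root vectors of the $\lambda_j$. Choose a Schur basis $(e_j)$ of $\mathcal E$, and put $D=\sum\lambda_j\langle\cdot,e_j\rangle e_j$.

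The compact operator $N=H+V-D$ is strictly triangular on $\mathcal E$. Its compression to $\mathcal E^\perp$ is quasinilpotent [8, Ch. I, §4]. Thus $N$ is quasinilpotent.

The numbers $\operatorname{Im}\lambda_j=\langle(\operatorname{Im}V)e_j,e_j\rangle$ belong to $\ell^p$, so $\operatorname{Im}N\in\mathfrak S_p$. Matsaev's theorem [9, Ch. III] says that a compact quasinilpotent operator whose imaginary part is in $\mathfrak S_p$, $1<p<\infty$, is itself in $\mathfrak S_p$. Hence $\operatorname{Re}D-H\in\mathfrak S_p$, and the real parts $\operatorname{Re}\lambda_j$ have the asymptotics of $H$. For each $\eta>0$, only $O(t^{-p})$ of the $\lambda_j$ have $|\operatorname{Im}\lambda_j|>\eta t$. The claims follow. ∎

### 2.4. The single-curl operator with the Silver–Müller condition

Let $s$ be the signed distance to $\Gamma$, negative in $\Omega$. We identify a collar of $\Gamma$ with $(-s_0,s_0)\times\Gamma$ and put $\nu=\nabla s$ there. Let $\zeta(s)$ be a cutoff supported in the collar and equal to one near $s=0$.

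The normal derivative of a field can be recovered from its curl and divergence. In particular, if $\operatorname{div}F=0$, then in the collar

$$
\partial_sF=\mathcal LF-\nu\times\operatorname{curl}F, \tag{2.4}
$$

where $\mathcal L$ is a first-order tangential operator. We also use Green's formula

$$
\langle\operatorname{curl}u,v\rangle_\Omega-\langle u,\operatorname{curl}v\rangle_\Omega=\int_\Gamma(\nu\times u)\cdot\bar v. \tag{2.5}
$$

Put $\beta_\pm V=\nu\times V\mp iV_T$ on $\Gamma$.

**Lemma 2.4.** *If $V,\operatorname{curl}V,\operatorname{div}V\in L^2(\Omega)$ and $\beta_\pm V\in H^{1/2}(\Gamma)$ for one choice of sign, then $V\in H^1(\Omega)$ and*

$$
\|V\|_{H^1}\lesssim\|V\|+\|\operatorname{curl}V\|+\|\operatorname{div}V\|+\|\beta_\pm V\|_{H^{1/2}(\Gamma)}.
$$

*Proof.* Extend $V$ to $H(\operatorname{curl};\mathbb T)$ and write $V=W+\nabla q$ with $W,q\in H^1(\mathbb T)$. Since $\operatorname{div}_\Gamma(\nu\times\nabla_\Gamma q)=0$, we get

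$$
\mp i\Delta_\Gamma q=\operatorname{div}_\Gamma\beta_\pm(V-W)\in H^{-1/2}(\Gamma).
$$

Thus $q|_\Gamma\in H^{3/2}(\Gamma)$. Also $\Delta q\in L^2(\Omega)$, so $q\in H^2(\Omega)$. Each step gives the corresponding estimate. ∎

Let $\mathcal H_\Omega=L^2(\Omega)^3\ominus\nabla H^1_0(\Omega)$ be the space of divergence-free fields. Define $\mathcal C=\operatorname{curl}$ in $\mathcal H_\Omega$ on the $H^1$ fields with $\beta_+F=0$. This is the operator of (1.2).

Any $H^1$ field with $\beta_+F=0$ differs from an element of this domain by a gradient $\nabla q$ with $q\in H^2\cap H_0^1$. Therefore the domain is dense, and (2.5) and Lemma 2.4 show that $\mathcal C$ is closed and that $\mathcal C^*$ is the same operator with $\beta_-$ in place of $\beta_+$. On the respective domains,

$$
2\operatorname{Im}\langle\mathcal CF,F\rangle=\|F_T\|_\Gamma^2,\qquad
2\operatorname{Im}\langle\mathcal C^*F,F\rangle=-\|F_T\|_\Gamma^2. \tag{2.6}
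$$

**Theorem 2.1.** *The operator $\mathcal C$ has compact resolvent. Moreover:*

*(a) its eigenvalues $\kappa_j$ lie in $\operatorname{Im}\kappa>0$, and $\#\{j:|\kappa_j|<r\}\sim|\Omega|r^3/(3\pi^2)$;*

*(b) $M_0:=\sup_{\kappa\in\mathbb R}\|(\mathcal C-\kappa)^{-1}\|<\infty$.*

*Proof.* By (2.6) the open lower half-plane lies in the resolvent set. The resolvent is compact by Lemma 2.4.

An eigenfield $F$ with real $\kappa$ has $F_T=0$. Its zero extension therefore solves $\operatorname{curl}F=\kappa F$ on $\mathbb T$. If $\kappa\ne0$, this extension is a trigonometric polynomial vanishing on $\Omega_o$, so $F=0$. If $\kappa=0$, it is a gradient $\nabla q$, with $q=0$ in $\Omega_o$ by (2.3) and $q$ harmonic in $\Omega$. Again $F=0$.

Extend $\mathcal C^{-1}$ by zero on $\nabla H^1_0(\Omega)$, where $\chi K\chi$ also vanishes. For $f\in\mathcal H_\Omega$, the field $(\mathcal C^{-1}-\chi K\chi)f$ is bounded in $H^1(\Omega)$ by $\|f\|$. It is divergence free and its curl is a gradient, so it is harmonic.

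The embedding of harmonic $H^1$ fields into $L^2(\Omega)$ factors through $H^{1/2}(\Gamma)\hookrightarrow H^{-1/2}(\Gamma)$. Its singular values are therefore $O(n^{-1/2})$. Hence $\mathcal C^{-1}-\chi K\chi\in\mathfrak S_p$, and Lemmas 2.2 and 2.3 give (a). Part (b) is proved in the Appendix. ∎

We next separate low and high tangential frequencies. Fix a smooth function $0\le\theta\le1$ equal to one on $[0,1/4]$ and zero on $[1,\infty)$. For $\tau\ge1$, let

$$
\Pi=\Pi_\tau=\theta(-\Delta_\Gamma/\tau^2)
$$

act on Cartesian components at each fixed $s$. It commutes with $\partial_s$.

The semiclassical calculus [18, Ch. 14] gives the following bounds for a differential operator $\mathcal D$ of order $j$ on $\Gamma$:

$$
\|\Pi\mathcal D\|_{L^2\to L^2}\lesssim\tau^j,\qquad
\|[\mathcal D,\Pi]\|_{L^2\to L^2}\lesssim\tau^{j-1},\qquad
\|[\mathcal D,\Pi]\|_{H^{l+j}\to H^l}\lesssim\tau^{-1}. \tag{2.7}
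$$

**Lemma 2.5.** *There is $L\ge1$ with the following property. Suppose that $\Phi$ is in the domain of $\mathcal C$ or $\mathcal C^*$, that $(\operatorname{curl}-\kappa)\Phi=f$ with $\kappa\in\mathbb C$, and that $\tau\ge L(1+|\kappa|)$. Then, for each fixed smooth matrix function $\alpha$ on $\Gamma$,*

$$
\|\zeta(I-\Pi)\Phi\|_{H^1(\Omega)}+\|(I-\Pi)(\alpha\Phi)\|_{H^{1/2}(\Gamma)}\lesssim\|f\|+\|\Phi\|.
$$

*Proof.* Lemma 2.4 gives $\tau^{-1}\|\Phi\|_{H^1}\lesssim\|f\|+\|\Phi\|$. Apply the same lemma to $V=\zeta(I-\Pi)\Phi$. By (2.7), the commutators of $\Pi$ with $\operatorname{curl}$, $\operatorname{div}$ and $\beta_\pm$ contribute $O(\tau^{-1}\|\Phi\|_{H^1})$. Thus

$$
\|V\|_{H^1}\lesssim|\kappa|\,\|V\|+\|f\|+\|\Phi\|.
$$

The field $V$ has tangential frequencies at least $\tau/2$, so $\|V\|\lesssim\tau^{-1}\|V\|_{H^1}$. For large $L$ the first term on the right is absorbed. The boundary estimate follows from the trace theorem and (2.7) applied to $[\alpha,\Pi]$. ∎

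## 3. Eigenstructure beyond the critical chirality

### 3.1. The sign of the energy

We first bound the trace of an exterior solution. The essential point is that the constant does not grow with $\operatorname{Re}\omega$.

**Lemma 3.1.** *Let $\omega\in\mathbb C$ and $\tau=\max\{2L,n_o|\omega|/2\}$. Suppose that $U\in L^2(\Omega_o)$ satisfies $\operatorname{curl}U=\omega JB_oU$ and $\operatorname{div}U=0$. Then each of its two component fields $G$ satisfies, for $\psi\in H^{1/2}(\Gamma)^3$,*

$$
\Big|\int_\Gamma G\cdot\bar\psi\Big|\lesssim\|U\|_{\Omega_o}\Big[(1+|\operatorname{Im}\omega|)^{1/2}\|\psi\|_\Gamma+\|(I-\Pi)\psi\|_{H^{1/2}(\Gamma)}\Big].
$$

*Proof.* Normalize $\|U\|_{\Omega_o}=1$ and put $\lambda=n_o\omega$. Then $(\Delta+\lambda^2)G=0$ and $\|\operatorname{curl}G\|\lesssim\tau$. By (2.4), $G$ has a trace in $H^{-1/2}(\Gamma)$.

*High frequencies.* Let $\Psi=\zeta(s)e^{-s\sqrt{-\Delta_\Gamma}}(I-\Pi)\psi$ for $s>0$. Integrate $\partial_s(G\cdot\overline\Psi)$ over the outer collar, use (2.4), and move $\mathcal L$ onto $\Psi$. This gives

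$$
\Big|\int_\Gamma G\cdot\overline{(I-\Pi)\psi}\Big|\lesssim\|\Psi\|_{H^1}+\tau\|\Psi\|\lesssim\|(I-\Pi)\psi\|_{H^{1/2}(\Gamma)}.
$$

*Low frequencies.* It remains to prove, for $v=\Pi G$, that

$$
\|v(0)\|^2_\Gamma\lesssim1+|\operatorname{Im}\omega|. \tag{3.1}
$$

On the outer collar, (2.4) and (2.7) give $\|v\|\lesssim1$ and $\|\partial_sv\|+\|\nabla_\Gamma v\|\lesssim\tau$. Hence $\|v(0)\|_\Gamma^2\lesssim\tau$. This proves (3.1) if $|\lambda|\le4L$ or $|\operatorname{Im}\lambda|\ge|\lambda|/2$.

In the remaining case, $\tau=|\lambda|/2$ and $\operatorname{Re}\lambda^2\ge2\tau^2$. Up to first-order terms, $\Delta=\partial_s^2-\mathcal M(s)$, where $\mathcal M(s)$ is a symmetric second-order operator on $L^2(\Gamma)$ and $\mathcal M(0)=-\Delta_\Gamma$. Apply $\Pi$ to the Helmholtz equation, and use (2.4) on the first-order term containing $\partial_sG$. By (2.7),

$$
\partial_s^2v+(\lambda^2-\mathcal M)v=g,\qquad\|g\|\lesssim\tau.
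$$

With inner products in $L^2(\Gamma)$, set

$$
e(s)=\|\partial_sv\|^2+\operatorname{Re}\lambda^2\,\|v\|^2-\langle\mathcal Mv,v\rangle.
$$

Then

$$
e'=2\operatorname{Re}\langle g-i(\operatorname{Im}\lambda^2)v,\partial_sv\rangle-\langle\mathcal M'v,v\rangle.
$$

Consequently,

$$
|e(0)|\lesssim\int_0^{s_0}(|e|+|e'|)\,ds\lesssim\tau^2(1+|\operatorname{Im}\lambda|).
$$

On the other hand, $v(0)$ has tangential frequencies at most $\tau$. So $e(0)\ge(\operatorname{Re}\lambda^2-\tau^2)\|v(0)\|^2\ge\tau^2\|v(0)\|^2$. This proves (3.1). ∎

**Theorem 3.1.** *There are $\delta_0,c_0>0$ such that every eigenpair $(\omega,U)$ with $0<\delta<\delta_0$ satisfies $|\omega|\gtrsim1$ and exactly one of the following alternatives.*

*(a) The eigenvalue is real, semisimple and of positive type, and $\|F_-\|_\Omega\lesssim\|U\|_{\Omega_o}$.*

*(b) We have $|\operatorname{Im}\omega|>c_0/\delta$ and $\|F_+\|_\Omega^2+\|U\|^2_{\Omega_o}\lesssim\delta\|F_-\|^2_\Omega$.*

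*Proof.* Take $c_0\le1/(2M_0)$ and $\delta_0\le\min\{\delta_1,n_o/(4L)\}$. The bound $|\omega|\gtrsim1$ is in Lemma 2.1.

Suppose that $|\operatorname{Im}\omega|\le c_0/\delta$. Put $\kappa=\delta\omega$, $F=F_-|_\Omega$ and $G=F_-|_{\Omega_o}$. By (2.1), $\operatorname{curl}F=\kappa F$, $F\in\mathcal H_\Omega$, and $\nu\times F=\nu\times G$ on $\Gamma$.

By Theorem 2.1(b) and a Neumann series, we may define

$$
\Phi=(\mathcal C^*-\bar\kappa)^{-1}F,\qquad \|\Phi\|\le2M_0\|F\|.
$$

Identity (2.6) gives $\|\nu\times\Phi\|_\Gamma\lesssim\|F\|$. The number $\tau$ in Lemma 3.1 is at least $L(1+|\kappa|)$, by our choice of $\delta_0$. Hence Lemma 2.5 gives

$$
\|(I-\Pi)(\nu\times\Phi)\|_{H^{1/2}(\Gamma)}\lesssim\|F\|.
$$

By Green's formula,

$$
\|F\|^2=\langle F,(\operatorname{curl}-\bar\kappa)\Phi\rangle=-\int_\Gamma(\nu\times F)\cdot\overline\Phi=\int_\Gamma G\cdot\overline{\nu\times\Phi}.
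$$

Lemma 3.1 now yields

$$
\|F_-\|_\Omega^2\le C(1+|\operatorname{Im}\omega|)\|U\|_{\Omega_o}^2, \tag{3.2}
$$

with $C$ independent of $\delta$, $c_0$ and $\omega$. It follows that

$$
\langle BU,U\rangle\ge(\gamma+\gamma_*)\|F_+\|_\Omega^2+\big[b_0-C(\delta+c_0)\big]\|U\|^2_{\Omega_o}.
$$

Decrease $\delta_0$ and $c_0$ so that $C(\delta_0+c_0)<b_0$. The right side is then positive, because its vanishing would imply $U=0$ by (3.2). Thus $\omega$ is of positive type, and (a) holds.

If $|\operatorname{Im}\omega|>c_0/\delta$, then $\langle BU,U\rangle=0$ by (2.2). This gives the estimate in (b). ∎

### 3.2. The non-real eigenvalues as $\gamma\to\gamma_*+0$

**Theorem 3.2.** *Let $\mathbb D$ be a closed disc in the open upper half-plane whose boundary contains no eigenvalue of $\mathcal C$. For all small $\delta>0$, the number of eigenvalues $\omega$ of (2.1) with $\delta\omega\in\mathbb D$ equals the number of $\kappa_j$ in $\mathbb D$. If $\kappa_j$ is simple, the corresponding conjugate pair is $\omega,\bar\omega$ with*

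$$
\omega=\frac{\kappa_j+O(\delta^{1/2})}{\delta}.
$$

*Proof.* Let $\kappa\in\mathbb D$ and $\omega=\kappa/\delta$. Constants in this proof may depend on $\mathbb D$.

*Reduction to the medium.* The operator $|B|=B+2\delta\iota\iota^*$ is positive definite, so $A-\omega|B|$ is invertible. Put

$$
R_\delta(\kappa)=\iota^*(A-\omega|B|)^{-1}\iota.
$$

We have the factorization

$$
A-\omega B=\big[I+2\kappa\iota\iota^*(A-\omega|B|)^{-1}\big](A-\omega|B|).
$$

Holomorphic operator functions $I+Z_1Z_2$ and $I+Z_2Z_1$ have the same characteristic values and multiplicities. We may therefore replace the pencil by $I+2\kappa R_\delta(\kappa)$. On $\nabla H_0^1(\Omega)$ this operator equals $-I$, and it leaves $\mathcal H_\Omega$ invariant. We claim that on $\mathcal H_\Omega$

$$
\|R_\delta(\kappa)+(\mathcal C+\kappa)^{-1}\|\lesssim\delta^{1/2}. \tag{3.3}
$$

*An energy estimate.* Suppose that $(A-\omega|B|)V=g$ and $\iota^*g=0$. Put $V^+=V-\iota\iota^*V$. Pairing with $V$ and taking imaginary parts gives

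$$
\|\iota^*V\|^2+\delta^{-1}\|V^+\|^2\lesssim\|g\|\,\|V^+\|.
$$

Therefore

$$
\|\iota^*V\|\lesssim\delta^{1/2}\|g\|. \tag{3.4}
$$

*A boundary layer.* Given $f\in\mathcal H_\Omega$, let $\Phi=-(\mathcal C+\kappa)^{-1}f$. Then $\|\Phi\|_{H^1}\lesssim\|f\|$. Extend $\Phi$ across $\Gamma$, multiply by $\zeta$, and project pointwise onto the eigenspace of $\nu\times$ with eigenvalue $i$. We obtain a field $\varphi$ supported in the collar such that

$$
\nu\times\varphi=i\varphi,\qquad\varphi|_\Gamma=\Phi_T,\qquad\|\varphi\|_{H^1}\lesssim\|f\|.
$$

With $w=-b/(a+n_o)$, the vector $(w,1)$ is an eigenvector of $JB_o$ for the eigenvalue $-n_o$. Define

$$
\widetilde U=\big(we^{-i(\gamma+\gamma_*)\omega s}\varphi,\ \Phi\big)\ \text{ in }\Omega,\qquad
\widetilde U=e^{in_o\omega s}(w\varphi,\ \varphi)\ \text{ in }\Omega_o.
$$

The tangential traces agree, so $\widetilde U$ is in the domain of $A$. Both exponentials have modulus at most one where they are used. Moreover, for any $z\in\mathbb C$,

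$$
(\operatorname{curl}+z)(e^{izs}\varphi)=e^{izs}\operatorname{curl}\varphi.
$$

Hence $(A-\omega|B|)\widetilde U=\iota f+g$, with $\iota^*g=0$ and $\|g\|\lesssim\|f\|$. Estimate (3.4) gives $\|R_\delta(\kappa)f-\Phi\|\lesssim\delta^{1/2}\|f\|$, which is (3.3).

*Conclusion.* On $\mathcal H_\Omega$, uniformly for $\kappa\in\mathbb D$,

$$
I+2\kappa R_\delta(\kappa)=(\mathcal C-\kappa)(\mathcal C+\kappa)^{-1}+O(\delta^{1/2}).
$$

The limit is a holomorphic Fredholm function that is invertible on $\partial\mathbb D$. By the operator Rouché theorem [10], a uniformly small holomorphic perturbation has the same total multiplicity of characteristic values in $\mathbb D$. This proves the first claim.

Near a simple $\kappa_j$, the inverse of the limit has norm $O(|\kappa-\kappa_j|^{-1})$. The same argument then applies on a circle of radius $C\delta^{1/2}$. ∎

By Theorem 3.1, the rescaled non-real eigenvalues cannot approach the real axis. Theorem 3.2 and conjugation therefore describe all their finite limit points. They also show that the order $1/\delta$ of the gap in Theorem 3.1 is optimal.

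### 3.3. The numbers of real and non-real eigenvalues

Fix $\delta\in(0,\delta_0)$. Constants may now depend on $\delta$. Set

$$
c_+=\frac{(\gamma+\gamma_*)^3|\Omega|+2n_o^3|\Omega_o|}{6\pi^2},\qquad c_-=\frac{\delta^3|\Omega|}{6\pi^2}.
$$

**Theorem 3.3.** *In each half-disc $\{|\omega|<r,\ \pm\operatorname{Re}\omega>0\}$, the number of real eigenvalues is asymptotic to $(c_+-c_-)r^3$, and the number of non-real eigenvalues is asymptotic to $2c_-r^3$. The imaginary axis contains only $o(r^3)$ eigenvalues with $|\omega|<r$. In particular, (1.3) and (1.4) hold.*

*Proof.* Put

$$
\mathcal J=\operatorname{sign}B=I-2\iota\iota^*,\qquad Y=|B|^{1/2}X|B|^{1/2}.
$$

Then $T$ is similar to $\mathcal JY$. With $W=\mathcal J|B|^{1/2}U$, the eigenvalue equation becomes

$$
(\mathcal J-\omega Y)W=0,\qquad\langle\mathcal JW,W\rangle=\langle BU,U\rangle. \tag{3.5}
$$

*Decoupling.* Since $PA^+=0$, we have $P\chi A^+=P[\chi,A^+]$. The matrix $B$ is constant on each phase, so Lemma 2.2 gives $PBA^+\in\mathfrak S_p$. It follows that $(I-\Theta)A^+\in\mathfrak S_p$ and $X-A^+\in\mathfrak S_p$.

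With $\chi_o=1-\chi$, we also have $\chi K\chi_o\in\mathfrak S_p$. Thus $Y-Y_0\in\mathfrak S_p$, where

$$
Y_0=\operatorname{diag}(\gamma+\gamma_*,-\delta)\otimes\chi K\chi+\big(B_o^{1/2}JB_o^{1/2}\big)\otimes\chi_oK\chi_o.
$$

This operator commutes with $\mathcal J$. Let $Y_0^+,Y_0^-$ be its restrictions to the positive and negative subspaces of $\mathcal J$. The symmetric matrix $B_o^{1/2}JB_o^{1/2}$ has the eigenvalues $\pm n_o$. By Lemma 2.2,

$$
\mathsf n_\pm(t;Y_0^+)\sim c_+t^{-3},\qquad\mathsf n_\pm(t;Y_0^-)\sim c_-t^{-3}. \tag{3.6}
$$

*All eigenvalues.* Apply Lemma 2.3 with the self-adjoint operator $H=\mathcal JY_0$. Each half-disc contains $(c_++c_-)r^3+o(r^3)$ eigenvalues. The imaginary axis contains $o(r^3)$ of them.

*Real eigenvalues.* Consider the convex set of bounded self-adjoint operators $Z$ with essential norm less than one. On this set $\mathcal J-Z$ is Fredholm. Let $\operatorname{sf}(Z)$ be the net number of eigenvalues of $\mathcal J-Z_t$ that pass from $[0,\infty)$ to $(-\infty,0)$, along a path $Z_t$ in the set from $0$ to $Z$.

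This spectral flow is independent of the path [15]. It is nondecreasing in $Z$, and a perturbation of rank $n$ changes it by at most $n$.

Take the path $Z=\omega Y$, $0\le\omega\le r$, where $r$ is not an eigenvalue. By (3.5), crossings occur exactly at the eigenvalues of (2.1). On the kernel at a crossing, the derivative of $\mathcal J-\omega Y$ has the quadratic form

$$
-\langle YW,W\rangle=-\omega^{-1}\langle BU,U\rangle.
$$

This form is negative definite by Theorem 3.1. Every crossing is therefore downward, and $\operatorname{sf}(rY)$ equals the number of eigenvalues in $(0,r)$.

Fix $\eta\in(0,1)$. The operator $r(Y-Y_0)$ is the sum of two self-adjoint operators, one of norm at most $\eta$ and one of rank $O((r/\eta)^p)$. Consequently,

$$
\operatorname{sf}(rY_0-\eta)-o(r^3)\le\operatorname{sf}(rY)\le\operatorname{sf}(rY_0+\eta)+o(r^3).
$$

Since $Y_0$ commutes with $\mathcal J$, the outer terms can be read off from (3.6):

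$$
\operatorname{sf}(rY_0\pm\eta)=\Big[\frac{c_+}{(1\mp\eta)^3}-\frac{c_-}{(1\pm\eta)^3}\Big]r^3+o(r^3).
$$

Letting $\eta\downarrow0$ gives $(c_+-c_-)r^3+o(r^3)$ eigenvalues in $(0,r)$. Replacing $Y$ by $-Y$ gives the same count in $(-r,0)$. Subtraction from the total count leaves $2c_-r^3+o(r^3)$ non-real eigenvalues in each half-disc. ∎

**Remark 3.1.** The absence of straight lines enters only through Theorem 2.1(b). Theorem 3.2 and the count of all eigenvalues hold without it.

## 4. An example: spherical particles

Let $\Omega$ be a lattice of separated unit balls. Then (G) holds, and $\mathcal C$ does not depend on $\mathbf k$ or on the lattice.

Write $\psi_\ell(z)=zj_\ell(z)$ for the Riccati–Bessel function. The regular solutions of $\operatorname{curl}F=\kappa F$ in a ball are spanned by

$$
F=\operatorname{curl}(xu)+\kappa^{-1}\operatorname{curl}\operatorname{curl}(xu),\qquad u=j_\ell(\kappa|x|)Y_{\ell m},\quad\ell\ge1.
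$$

On the sphere,

$$
\kappa F_T=\psi_\ell'(\kappa)\nabla_\Gamma Y_{\ell m}-\psi_\ell(\kappa)\,\nu\times\nabla_\Gamma Y_{\ell m}.
$$

The $\kappa_j$ are therefore the nonzero roots of $\psi_\ell'(\kappa)+i\psi_\ell(\kappa)=0$. For $\ell=1$ this equation becomes

$$
e^{-2i\kappa}=1-2i\kappa-2\kappa^2.
$$

It has a root $\kappa\approx4.18+1.92i$. By Theorem 3.2, there are conjugate pairs of eigenvalues asymptotic to $\kappa/\delta$ and $\bar\kappa/\delta$. Their leading term is independent of the permittivities, the lattice and the Bloch vector.

## 5. Conclusions

Immediately beyond the critical chirality, the spectrum of (1.1) splits into two parts. One is real, semisimple and of positive type. The other is non-real, has the density (1.3), and stays at distance at least $c_0/(\gamma-\gamma_*)$ from the real axis. The modes concentrated in the negative-energy component belong to the second part and are governed, as $\gamma\downarrow\gamma_*$, by the Silver–Müller problem in the medium.

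With time dependence $e^{-i\omega t}$, half of these non-real modes grow, at rates that diverge as $\gamma\downarrow\gamma_*$. This is a statement about the model with frequency-independent coefficients. Dispersive media, for which the energy has a different form [17], are not covered.

Our proof does not give an explicit $\delta_0$, and we do not treat larger chiralities. It also requires a smooth interface, so the geometry with edges used in [11, 13] is not literally included.

## Appendix A. The uniform resolvent bound

We prove Theorem 2.1(b). Since $\mathcal C$ has no real spectrum, failure of the bound gives a sequence with

$$
(\mathcal C-\kappa)\Phi=f,\qquad\kappa\in\mathbb R,\quad|\kappa|\to\infty,\quad\|\Phi\|=1,\quad\|f\|\to0.
$$

We omit the index and assume that $\sigma=\operatorname{sign}\kappa$ is constant. Put $h=|\kappa|^{-1}$ and $\tau=2L/h$.

**Step 1: $\|\Phi\|_\Gamma\to0$.** By (2.6), $\|\Phi_T\|_\Gamma\to0$. Lemma 2.5 gives

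$$
\|(I-\Pi)(\nu\cdot\Phi)\|_\Gamma\lesssim\tau^{-1/2}.
$$

For the low frequencies, we use

$$
\kappa\,\nu\cdot\Phi=-\operatorname{div}_\Gamma(\nu\times\Phi)-\nu\cdot f.
$$

Since $\operatorname{div}f=0$, we have $\|\nu\cdot f\|_{H^{-1/2}(\Gamma)}\lesssim\|f\|$. Hence

$$
\|\Pi(\nu\cdot\Phi)\|_\Gamma\lesssim h\big(\tau\|\Phi_T\|_\Gamma+\tau^{1/2}\|f\|\big)\to0.
$$

**Step 2: for each fixed $M$,**

$$
\sup_{-Mh\le s\le0}\|\Phi(s)\|_\Gamma\to0. \tag{A.1}
$$

For $V=\zeta(I-\Pi)\Phi$, Lemma 2.5 gives

$$
\sup_s\|V(s)\|_\Gamma^2\lesssim\|V\|\,\|V\|_{H^1}\lesssim h.
$$

For $v=\Pi\Phi$ and $-Mh\le s\le0$, formulas (2.4) and (2.7) give

$$
\|\partial_sv(s)\|_\Gamma\lesssim h^{-1}\|\Phi(s)\|_\Gamma+\|f(s)\|_\Gamma
\lesssim h^{-1}\|v(s)\|_\Gamma+h^{-1/2}+\|f(s)\|_\Gamma.
$$

Gronwall's inequality yields $\|v(s)\|_\Gamma\le C_M(\|v(0)\|_\Gamma+h^{1/2})$. Together with Step 1, this proves (A.1).

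**Step 3: propagation.** Multiply $\Phi$ by a cutoff that vanishes for $s\ge-h/2$, equals one for $s\le-h$, and has gradient $O(h^{-1})$. Extend the result by zero to a field $u$ on $\mathbb T$. By (A.1) and Lemma 2.4,

$$
\|u\|\to1,\qquad\|h\nabla u\|\lesssim1,\qquad\|u\|_{\{|s|\le Mh\}}=o(h^{1/2}) \tag{A.2}
$$

for each $M$. Moreover,

$$
(\operatorname{curl}-\kappa)u=g_1+g_2,\qquad\|g_1\|\to0,\quad\|g_2\|=o(h^{-1/2}), \tag{A.3}
$$

where $g_2$ is supported in $|s|\le h$.

Pass to a subsequence with a matrix-valued semiclassical measure $\mu$ on $\mathbb T\times\mathbb R^3$; see [7] or [18, Ch. 5]. By (A.2), its trace $\mathfrak m$ has mass one. By (A.3), $(h\operatorname{curl}-\sigma)u\to0$ in $L^2$. Therefore $\mathfrak m$ is supported in $\overline\Omega\times S^2$, and

$$
\mu=\mathbf e(\xi)\mathbf e(\xi)^*\,\mathfrak m,
$$

where $\mathbf e(\xi)$ is a unit eigenvector of $i\xi\times$ with eigenvalue $\sigma$. Differentiating the eigenvalue $\sigma|\xi|$ shows that $\langle iz\times\mathbf e,\mathbf e\rangle=\sigma\,z\cdot\xi$ for $|\xi|=1$ and $z\in\mathbb C^3$.

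Take a smooth periodic function $\phi$ and $\rho\in C_c^\infty(\mathbb R^3)$. Set $Qu=\phi\,(\rho_h*u)$, with $\rho_h=h^{-3}\rho(\cdot/h)$. The operators $Q$ and $Q^*$ are uniformly bounded and enlarge supports by $O(h)$. Thus (A.2) and (A.3) imply

$$
\langle[\operatorname{curl},Q]u,u\rangle=\langle Qu,g_1+g_2\rangle-\langle g_1+g_2,Q^*u\rangle\to0.
$$

Since $[\operatorname{curl},Q]u=\nabla\phi\times(\rho_h*u)$, passage to the limit gives

$$
\int\hat\rho(\xi)\,\xi\cdot\nabla\phi(x)\,d\mathfrak m(x,\xi)=0.
$$

The functions $\hat\rho$ are dense in $C(S^2)$. Hence $\mathfrak m$ is invariant under $(x,\xi)\mapsto(x+t\xi,\xi)$. Its support is nonempty and lies in $\overline\Omega\times S^2$, so the periodic set $\overline\Omega\subset\mathbb R^3$ contains a straight line. This contradicts (G). ∎
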